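# Global Information Needed for Self-triggered Consensus of Integrator Agents from Local Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much network-wide information is needed when anonymous followers compute static consensus gains from their own noisy data. The agents are $n$-dimensional discrete-time integrators with a common, unknown, invertible input matrix. Consensus is required on every leader-rooted digraph with normalized weights, for every admissible noise, and under every triggering schedule with a given maximal inter-event time. We first characterize the finite sets of sufficiently small gains that can be mixed arbitrarily in such networks. From this we derive a topological lower bound on the number of values of a broadcast message. It holds at every positive noise level, even if the sender knows the true system and the followers exchange all data within any fixed number of hops. For sufficiently small noise, we construct a design in which one follower broadcasts one of $\lfloor n(n-1)/4\rfloor+1$ values. In this regime the minimal message length is $0,1,2,3,3$ bits for $n=2,3,4,5,6$, and it lies between $\log_2(n-1)$ and $2\log_2 n$ for all $n\ge2$. For nearly orthogonal input matrices and gains that are contractive in the Euclidean norm, the constructed number of values is exactly optimal for every $n$.

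## I. Introduction

In leader-following consensus, the followers of a multi-agent system (MAS) track a leader using relative measurements. Self-triggered implementations save resources by letting each follower fix its next sampling time in advance. Li, Wang, Sun, Wang, and Chen [1] proposed such a scheme for unknown linear agents, based on noisy data that each follower collects offline.

The scheme of [1] runs in a distributed way, but its design is centralized in two respects. It uses the graph Laplacian, and all followers apply one gain matrix, which may be computed from the data of any one of them [1, Rem. 8]. Removing global information from the design is posed there as an open direction [1, Rem. 10]. Chang, Jiao, and Li [2] let every follower compute its own gain. They remove the resulting mismatch by a second consensus iteration on the real gain matrices, and their conditions still involve the Laplacian spectrum. Malladi and Monshizadeh [3] also use iterative exchanges between neighbors to compute controllers from scattered data. These works show that a network-wide exchange is sufficient. To our knowledge, no lower bound on its size is known.

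Two other lines of work are close to ours. Phase analysis gives graph-dependent sufficient conditions for the synchronization of diverse agents [4], and large directed rings are known to destabilize second-order consensus [5]. In learning theory, topological arguments limit how well independent parties can round noisy estimates to the same output [6], [7]. Such limits do not settle our question, because followers can reach consensus with different gains. In the plane, this freedom turns out to remove the need for any shared information.

We study agents $x_i(t+1)=x_i(t)+Bu_i(t)$ with an unknown invertible $B\in\mathbb R^{n\times n}$. Velocity-controlled vehicles with a common, uncalibrated actuator frame are an example. This is the model of [1] with the state matrix known to be the identity, so our lower bounds apply to any static-gain method whose scope includes this case. The case is a natural test for graph-independent design. If the state matrix $A$ is Schur, the zero gain works. If $A$ has spectral radius above one, no fixed gain $K$ works, since a single follower with a small edge weight $h$ has the unstable matrix $A+hBK$.

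The contributions are as follows. They concern static gains, anonymous followers, and worst-case bounded noise.

1. A finite set of sufficiently small gains gives consensus for all graphs, assignments, and schedules if and only if the loop matrices have a common block triangular form with Hermitian positive definite diagonal blocks (Theorem 1).
2. For $n\ge3$, global information cannot be eliminated at any positive noise level. A broadcast needs at least $\underline m(n)\ge n-1$ values, whatever is exchanged within a fixed number of hops (Theorem 2).
3. For small noise, $\overline m(n)=\lfloor n(n-1)/4\rfloor+1$ values suffice, with no knowledge of the graph and no other exchange (Theorem 3). This gives the exact number of bits for $n\le6$ and $n=8$. For contractive designs and nearly orthogonal $B$, it gives the exact number of values for all $n$ (Corollary 1).

Section II states the problem. Section III proves the results, Section IV gives a planar example, and Section V concludes.

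*Notation.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $|x|_M^2=x^*Mx$, and $\jmath=\sqrt{-1}$. The groups $O(n)$, $SO(n)$, and $GL_n^+$ consist of the orthogonal matrices, the rotations, and the real matrices with positive determinant. Throughout, $n\ge2$ and $d:=n(n-1)/2=\dim O(n)$.

## II. Preliminaries and Problem Formulation

### A. Graph theory

The leader has index $0$ and the followers have indices $1,\dots,N$. The weight $a_{ij}\ge0$ is positive when follower $i$ measures its state relative to agent $j\ne i$. Follower $i$ is *pinned* if $a_{i0}>0$. Define $\mathcal H\in\mathbb R^{N\times N}$ by $\mathcal H_{ii}=\sum_{j=0}^Na_{ij}$ and $\mathcal H_{ij}=-a_{ij}$ for $j\neq i$.

**Assumption 1 (Topology).** The graph has a directed spanning tree rooted at the leader, and $\sum_{j=0}^Na_{ij}\le1$ for all $i$.

Then $\mathcal H$ is a nonsingular M-matrix, so $\pi:=\mathcal H^{-\top}\mathbf 1$ has positive entries. This weighting is standard [8].

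### B. Distributed self-triggered control

The agents obey
$$x_i(t+1)=x_i(t)+Bu_i(t),\qquad x_0(t+1)=x_0(t).$$
The unknown matrix $B$ belongs to the set $\mathcal B_\kappa$ of matrices with all singular values in $[1/\kappa,\kappa]$, where $\kappa>1$ is known. We use the protocol [1, (2)–(3)], with one gain per follower:
$$z_i(t)=\sum_{j=0}^Na_{ij}\big(x_i(t)-x_j(t)\big),\qquad u_i(t)=K_iz_i(t_k^i),\quad t_k^i\le t<t_{k+1}^i .$$

**Assumption 2 (Schedule).** For a given integer $\bar s\ge1$, all followers satisfy $t_1^i=0$ and $1\le t^i_{k+1}-t^i_k\le\bar s$.

Any self-triggering mechanism whose inter-event times are capped at $\bar s$ generates such a schedule. Let $\delta_i=x_i-x_0$, and let $\hat z_i(t)$ be the latest sample of $z_i$. With the *loop matrices* $M_i:=-BK_i$, the closed loop is
$$\delta_i(t+1)=\delta_i(t)-M_i\hat z_i(t),\qquad z=(\mathcal H\otimes I)\delta. \tag{1}$$
Consensus means $\delta(t)\to0$.

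### C. Pre-collected data

**Assumption 3 (Data).** Each follower applies a fixed input sequence $U=[u(0)\ \cdots\ u(\rho-1)]$ with $UU^\top\succeq\rho I$. Its *record* is the trajectory of
$$\delta_i(T+1)=\delta_i(T)+Bu(T)+w_i(T),\qquad T=0,\dots,\rho-1 .$$
The matrix $W_i=[w_i(0)\ \cdots\ w_i(\rho-1)]$ satisfies $W_iW_i^\top\preceq\varepsilon^2\rho I$, where $\varepsilon>0$.

This is the noise bound used in the simulations of [1]. The least-squares estimate $\hat B_i=B+W_iU^\dagger$ satisfies $\|\hat B_i-B\|\le\varepsilon$.

Conversely, let $\mathcal D(C)$ be the noise-free trajectory from the zero state when the input matrix is $C$. Taking $W_i=(C-B)U$ shows that
$$\mathcal D(C)\text{ is an admissible record for }B\text{ if }\ \|C-B\|\le\varepsilon_1:=\varepsilon\sqrt\rho/\|U\|. \tag{2}$$

### D. Designs with a broadcast message

The *$r$-view* of follower $i$ is the subgraph induced by the followers within $r$ hops of $i$, where hops are counted between followers and in either direction. Node $i$ is marked, and each node carries its record and its incoming weights, including $a_{j0}$. There are no identifiers. Apart from this anonymity, views model $r$ rounds of unlimited communication, as in [9].

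**Definition 1 (Design).** An *$(m,r)$-design* consists of a coordinator and a map $f$. The coordinator broadcasts $c\in\{1,\dots,m\}$, and follower $i$ uses $K_i=f(c,\ r\text{-view of }i)$. The message may depend on $B$, the graph, and all records. No regularity is required of either map.

The design is *valid* if consensus holds for all $B\in\mathcal B_\kappa$, all initial states, and all graphs, schedules, and records obeying Assumptions 1–3. It is *contractive* if there is a $\gamma<1$ such that $\|I+BK_i\|\le\gamma$ in all these instances.

Contractivity means that a lone follower with unit weight, sampling at every step, reduces its Euclidean error by a uniform factor at each step. The case $m=1$ means that nothing is broadcast. The problem is to find the least $m$ for which a valid design exists.

## III. Global Information for Data-driven Consensus

Section III-A determines which gains can coexist in a network. Section III-B shows that this leaves the followers at most one degree of freedom besides scaling, which gives the lower bound. Section III-C uses that degree of freedom in a design.

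### A. Gains that can be mixed

**Definition 2 (Compatibility).** A finite set $\mathcal M\subset\mathbb R^{n\times n}$ is *compatible* if one complex similarity transformation makes all its members block upper triangular, with a common partition and Hermitian positive definite diagonal blocks.

The inverses of the members then have the same form. Three consequences will be used.

- **(C1)** Every real linear combination of members has real eigenvalues.
- **(C2)** Every convex combination of their inverses has positive eigenvalues.
- **(C3)** Any three such inverses satisfy $\operatorname{tr}(S_1S_2S_3)=\operatorname{tr}(S_3S_2S_1)$.

For (C3), summing over the Hermitian diagonal blocks shows that the two traces are complex conjugates, and both are real.

Given a word $M_1,\dots,M_\ell$ with $\ell\ge2$ and an integer $\nu\ge1$, define a *ring* with $N=\nu\ell$ followers as follows. The loop matrices repeat with period $\ell$. Follower $i$ listens to follower $i-1$ (mod $N$) with weight $1$. The exceptions are the followers $i\equiv1\pmod\ell$, which give weight $1/2$ each to follower $i-1$ and to the leader. Put $\mathcal G=\operatorname{diag}(M_i)(\mathcal H\otimes I)$. Call the ring *unstable* if $-\mathcal G$ has an eigenvalue with positive real part.

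**Lemma 1 (Unstable rings).** Let $\mathcal M$ and $\mathcal J$ be finite sets of invertible real matrices, with $\mathcal M$ not compatible, and let $r\ge0$. There is a word over $\mathcal M$, formed by concatenating constant runs of length at least $2r+3$, with the following property. However the first $r+1$ and last $r+1$ letters of each run are replaced by members of $\mathcal J$, the resulting word gives an unstable ring for some $\nu$.

*Proof.* *Step 1.* Consider the finite products
$$E(\zeta)=\prod_k\exp(\zeta\tau_kS_{(k)}),\qquad \tau_k>0,\quad S_{(k)}^{-1}\in\mathcal M .$$
We claim that one of them has an eigenvalue of modulus less than one at some $\zeta$ with $\operatorname{Re}\zeta>0$. Suppose not.

Taking a single factor shows that each eigenvalue $\lambda$ of each $S$ satisfies $\operatorname{Re}(\zeta\lambda)\ge0$ whenever $\operatorname{Re}\zeta>0$. Since $S$ is invertible, $\lambda$ is real and positive. By continuity, all eigenvalues of each $E(\jmath)$ have modulus at least one. Since $|\det E(\jmath)|=1$, they all have modulus exactly one.

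Choose a complex basis in which all the $S$ are block upper triangular, with each family of diagonal blocks irreducible. Fix one block, of size $b$, and let $\mathcal S$ be the semigroup generated by the corresponding blocks of $\exp(\jmath\tau S)$, $\tau\ge0$. The span of $\mathcal S$ is an algebra that contains the blocks of all $S$. By Burnside's theorem it is $\mathbb C^{b\times b}$, so it has a basis $g_1,\dots,g_{b^2}\in\mathcal S$.

For all $g\in\mathcal S$ we have $|\operatorname{tr}(gg_l)|\le b$, so $\mathcal S$ is bounded. This trace argument is classical [10]. Since $|\det g|=1$, the closure of $\mathcal S$ is a compact semigroup of invertible matrices, and hence a compact group. It therefore preserves a Hermitian inner product. In an orthonormal basis, the blocks of all $S$ are Hermitian, and their eigenvalues are positive. Thus $\mathcal M$ is compatible, a contradiction.

*Step 2.* By repeating the product, we may assume that $E(\zeta_0)$ has an eigenvalue of modulus less than $1/2$, with $\operatorname{Re}\zeta_0>0$. For a large integer $q$, let run $k$ consist of $\lfloor q\tau_k\rfloor+2r+2$ copies of $S_{(k)}^{-1}$. After any allowed replacement, put
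$$F(\zeta)=(I+\zeta M_1^{-1})\cdots(I+\zeta M_\ell^{-1}).$$
The number of replaced letters does not depend on $q$. Hence $F(\zeta_0/q)\to E(\zeta_0)$ as $q\to\infty$, uniformly over the replacements. Fix $q$ so that $F(\zeta_0/q)$ always has an eigenvalue of modulus less than $1/2$.

Since $F(0)=I$, there is a point $\zeta_1\neq0$ on the segment from $0$ to $\zeta_0/q$ at which $F$ has an eigenvalue $\lambda_1$ of modulus $1/2$. The polynomial $\zeta\mapsto\det(\lambda_1I-F(\zeta))$ vanishes at $\zeta_1$ but not at $0$. By Rouché's theorem, $\det(\lambda I-F(\zeta))$ has a zero with $\operatorname{Re}\zeta>0$ for every $\lambda$ close to $\lambda_1$. Choose such a $\lambda$ with $(2\lambda)^\nu=1$ for some $\nu$.

*Step 3.* The equation $-\mathcal Gv=\zeta v$ reads $v_{i-1}=(I+\zeta M_i^{-1})v_i$, with an extra factor $2$ on the right at pinned followers. Going around the ring gives $v_N=(2F(\zeta))^\nu v_N$. This has a nonzero solution by Step 2. ∎

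**Lemma 2 (Triggering does not remove the instability).** Consider an unstable ring.

(a) If all followers sample at every step, some trajectory of (1) is unbounded.

(b) If all weights are multiplied by a sufficiently small $h>0$, there is one initial state whose trajectory is unbounded under every schedule obeying Assumption 2.

*Proof.* In case (a), the closed-loop matrix $I-\mathcal G$ has an eigenvalue $1+\zeta$ with $\operatorname{Re}\zeta>0$.

For (b), write $\delta(t+1)=(I-h\mathcal G)\delta(t)+\omega(t)$. Then
$$|\omega(t)|\le h\sqrt N\|\mathcal G\|\max_{\max\{0,t-\bar s\}\le\tau\le t}|\delta(t)-\delta(\tau)| .$$
Let $b=\|\mathcal G\|+1$. Take $h<1/b$ so small that $(1-bh)^{-\bar s}\le2$ and $2\sqrt N\bar sb\|\mathcal G\|h\le1$.

Suppose $|\delta(\tau+1)-\delta(\tau)|\le bh|\delta(\tau)|$ for all $\tau<t$. Then $|\delta(\tau)|\le2|\delta(t)|$ on the window above, and so
$$|\omega(t)|\le2\sqrt N\bar sb\|\mathcal G\|h^2|\delta(t)|\le h|\delta(t)| . \tag{3}$$
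This gives the supposed bound at $\tau=t$. By induction, (3) holds for all $t$ and all schedules.

Choose $\alpha>0$ so that $\mathcal F=-\mathcal G-\alpha I$ has an eigenvalue in the open right half-plane and none on the imaginary axis. By the inertia theorem, there is a symmetric $\Pi$ with a positive eigenvalue and $\mathcal F^\top\Pi+\Pi\mathcal F\succ0$. For $V=\delta^\top\Pi\delta$, (3) gives
$$V(t+1)=(1+2\alpha h)V(t)+h\,\delta^\top(\mathcal F^\top\Pi+\Pi\mathcal F)\delta+O(h^2)|\delta|^2 ,$$
where the constant does not depend on the schedule. For small $h$ we get $V(t+1)\ge(1+2\alpha h)V(t)$. Any initial state with $V(0)>0$ proves the claim. ∎

**Theorem 1 (Consensus with mixed gains).** Let $\mathcal M\subset\mathbb R^{n\times n}$ be finite.

(i) Suppose $\mathcal M$ is compatible and its members have spectral radius at most $1/\bar s$. Then (1) reaches consensus for every assignment $M_i\in\mathcal M$, every initial state, and all graphs and schedules obeying Assumptions 1–2.

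(ii) Suppose $\mathcal M$ is not compatible. Then there are a graph obeying Assumption 1, an assignment, and an initial state for which no schedule obeying Assumption 2 gives consensus.

*Proof.* (ii) If some $M_i$ is singular and $w^\top M_i=0$ with $w\neq0$, then $w^\top\delta_i$ is constant, so consensus fails. Otherwise apply Lemma 1 with $\mathcal J=\mathcal M$, and then Lemma 2(b).

(i) Let $v_1,\dots,v_N\in\mathbb C^n$, $v_0=0$, and $y=(\mathcal H\otimes I)v$. We have
$$2\operatorname{Re}v_i^*(v_i-v_j)=|v_i-v_j|^2+|v_i|^2-|v_j|^2 .$$
Multiply by $\pi_ia_{ij}$ and sum. Since $\pi^\top\mathcal H=\mathbf 1^\top$, the last two terms sum to $|v|^2$. By the Cauchy–Schwarz inequality and Assumption 1, $\sum_ja_{ij}|v_i-v_j|^2\ge|y_i|^2$. Therefore
$$2\operatorname{Re}\sum_i\pi_iv_i^*y_i\ \ge\ \sum_i\pi_i|y_i|^2+|v|^2 . \tag{4}$$

Use the coordinates of Definition 2 and write $M_i=M_i^0+N_i$, where $M_i^0$ is block diagonal with $0\prec M_i^0\preceq I/\bar s$. A rescaling of the blocks leaves $M_i^0$ unchanged and makes $\|N_iM_i^{-1}\|$ as small as we wish.

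Set $v_i=M_i\hat z_i$, $y=(\mathcal H\otimes I)v$, and $e_i=\hat z_i-z_i$. Then $z(t+1)=z(t)-y(t)$. Within a holding interval, $e_i(t)=\sum_{\tau=t^i_k}^{t-1}y_i(\tau)$. For $V=\sum_i\pi_i|z_i|^2_{M_i^0}$, expanding $z_i(t+1)=\hat z_i-(e_i+y_i)$ gives
$$V(t+1)-V(t)=-2\operatorname{Re}\sum_i\pi_i(M_i^0\hat z_i)^*y_i+\sum_i\pi_i\Big(|e_i+y_i|^2_{M_i^0}-|e_i|^2_{M_i^0}\Big).$$

We have $M_i^0\hat z_i=v_i-N_iM_i^{-1}v_i$. By (4), once the rescaling is chosen for the given graph, the first term is at most $-\sum_i\pi_i|y_i|^2-\frac12|v|^2$.

Over a full or initial part of a holding interval of follower $i$, its bracket in the second term telescopes to
$$\Big|\sum_\tau y_i(\tau)\Big|^2_{M_i^0}\le\sum_\tau|y_i(\tau)|^2 .$$
Summing over time yields $\frac12\sum_t|v(t)|^2\le V(0)$. Hence $v$, $\hat z$, $y$, and $e$ all tend to zero. So do $z=\hat z-e$ and $\delta=(\mathcal H^{-1}\otimes I)z$. ∎

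### B. Lower bound on the broadcast

For an invertible gain $K$, put $L=-K^{-1}$. The inverse loop matrix is then $LB^{-1}$. The next lemma shows that (C3) is very restrictive when $B$ is not known exactly.

**Lemma 3 (Three independent gains).** Let $n\ge3$, and let $L_1,L_2,L_3\in\mathbb R^{n\times n}$ be linearly independent, with $L_1$ invertible. Then the polynomial
$$\phi(X)=\operatorname{tr}(L_1XL_2XL_3X)-\operatorname{tr}(L_3XL_2XL_1X)$$
is not identically zero.

*Proof.* Suppose $\phi\equiv0$. Replace $X$ by $L_1^{-1}X$, and put $P=L_2L_1^{-1}$ and $Q=L_3L_1^{-1}$. Then $I,P,Q$ are independent, and $\operatorname{tr}(X^2W)\equiv0$ for $W=PXQ-QXP$. Differentiating in $X$ gives
$$XW+WX+QX^2P-PX^2Q=0 .$$

Fix a vector $u$ such that $u$ and $Pu$ are independent. Take any $v\perp u$ with $p:=v^\top Pu\ne0$, and put $q=v^\top Qu$. For $X=uv^\top$ we have $X^2=0$, and the identity becomes
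$$uv^\top(pQ-qP)=(pQ-qP)uv^\top .$$
Thus $u$ is a right eigenvector and $v^\top$ is a left eigenvector of $pQ-qP$, with the same eigenvalue $\lambda$. So $Z=Q-(q/p)P-(\lambda/p)I$ satisfies $Zu=0$ and $v^\top Z=0$.

The condition $Zu=0$ determines both coefficients in $Z$, so $Z$ does not depend on $v$. The admissible $v$ span $u^\perp$. Hence $Z=uw^\top$ with $w^\top u=0$. Moreover $w\ne0$, since $I,P,Q$ are independent.

Because $P$ is not scalar, the admissible $u$ are dense, and we can choose three independent ones. They give three independent traceless matrices in $\operatorname{span}\{I,P,Q\}$. These matrices span that space, which is impossible since $\operatorname{tr}I\ne0$. ∎

We use three standard facts about cohomology with coefficients in $\mathbb Z_2$.

- **(T1)** [11, Thm. 3D.2] For odd $i<n$, let $\theta_i$ be the least power of two with $i\theta_i\ge n$. Then $H^*(SO(n))\cong\bigotimes_i\mathbb Z_2[\beta_i]/(\beta_i^{\theta_i})$, where $\beta_i$ has degree $i$. In particular, $H^d(SO(n))\ne0$.
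- **(T2)** If open sets $O_1,\dots,O_m$ cover a space and each class $\alpha_c$ restricts to zero on $O_c$, then $\alpha_1\cdots\alpha_m=0$. This follows from the relative cup product [11, Sec. 3.2].
- **(T3)** An open subset of a compact polyhedron of dimension at most $k$ has no cohomology in degrees above $k$.

Using cup products to count the branches of an algorithm goes back to Smale [12] and was applied to motion planning by Farber [13]. Define
$$\underline m(n)=\frac{\theta_1}{2}+\sum_{i\text{ odd},\ 3\le i<n}(\theta_i-1),\qquad \overline m(n)=\Big\lfloor\frac d2\Big\rfloor+1 .$$
The integers $1,\dots,n-1$ are exactly the numbers $i2^a$ with $i$ odd and $1\le2^a<\theta_i$. Hence $\underline m(n)\ge\sum_i\log_2\theta_i=n-1$.

**Theorem 2 (Lower bound).** Fix any $\kappa>1$, $\varepsilon>0$, $r\ge0$, and $\bar s\ge1$.

(i) Every valid $(m,r)$-design has $m\ge\underline m(n)$. More precisely, let $m<\underline m(n)$ and let $f$ be arbitrary. For each $B$ in some nonempty open subset of $\mathcal B_\kappa$, there are a graph, admissible records, and an initial state such that every message $c$ fails to give consensus under sampling at every step. If $f$ does not use the numerical values of the weights, the example can be chosen to fail under every schedule obeying Assumption 2.

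(ii) Every valid contractive $(m,r)$-design has $m\ge\overline m(n)$.

*Proof.* Both bounds equal one for $n=2$, so let $n\ge3$.

*Step 1: interpolating the gains.* Choose finitely many $C_k\in SO(n)$ and a continuous partition of unity $\varphi_k$ on $SO(n)$, with the closed support of $\varphi_k$ within distance $\varepsilon_1/2$ of $C_k$. For $B\in SO(n)$, let $\mathcal I(B)=\{k:B\in\operatorname{supp}\varphi_k\}$. Then $\mathcal I(B')\subseteq\mathcal I(B)$ for all $B'$ near $B$.

Consider a directed path of $2r+1$ unpinned followers with unit incoming weights, all with the record $\mathcal D(C_k)$. Call this the *uniform view* of type $k$, with the middle follower marked. Let $K_{c,k}$ be the gain that $f$ assigns to it under message $c$. Put $L_{c,k}=-K_{c,k}^{-1}$ when the inverse exists.

Let $O_c$ be the set of $B\in SO(n)$ such that:

- **(a)** $K_{c,k}$ is invertible for all $k\in\mathcal I(B)$;
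- **(b)** the matrices $L_{c,k}$, $k\in\mathcal I(B)$, span a space of dimension at most two;
- **(c)** $g_c(B)B^{-1}$ has no eigenvalue in $(-\infty,0]$, where $g_c(B)=\sum_{k\in\mathcal I(B)}\varphi_k(B)L_{c,k}$.

The set $O_c$ is open in $SO(n)$, and $g_c$ is continuous on it.

*Step 2: fewer than $\underline m(n)$ such sets cannot cover $SO(n)$.* By (c), the matrix $(1-\tau)B+\tau g_c(B)$ is invertible for $\tau\in[0,1]$. So the inclusion $O_c\to GL_n^+$ is homotopic to $g_c$, and hence to $g_c$ normalized in the Frobenius norm.

By (b), the normalized map takes values in the intersection of $GL_n^+$ with a finite union of great circles. The polar decomposition retracts $GL_n^+$ onto $SO(n)$. Thus the inclusion $O_c\to SO(n)$ factors, up to homotopy, through an open subset of a one-dimensional polyhedron. By (T3), every class of degree at least two restricts to zero on $O_c$.

By (T1), the product
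$$(\beta_1^2)^{\theta_1/2-1}\prod_{i\ge3}\beta_i^{\theta_i-1}$$
is nonzero. It has $\underline m(n)-1$ factors, each of degree at least two. If $m<\underline m(n)$, then (T2), applied to $m$ of these factors, shows that some $B_0\in SO(n)$ lies in no $O_c$.

*Step 3: every message gives incompatible gains.* For $B\in\mathbb R^{n\times n}$ near $B_0$, put
$$\mathcal M_c(B)=\{-BK_{c,k}:k\in\mathcal I(B_0)\}.$$
For each $c$, one of the three conditions fails at $B_0$.

- If (a) fails, $\mathcal M_c(B)$ contains a singular matrix.
- If (b) fails, Lemma 3 shows that (C3) fails whenever $B^{-1}$ lies outside the zero set of a nonzero polynomial.
- If (c) fails, the matrix $g_c(B_0)B^{-1}$ is either singular for all $B$ or has an eigenvalue with negative real part for all $B$ near $B_0$. It is a convex combination of the inverse loop matrices, so (C2) fails.

Hence there is a nonempty open set of $B\in\mathcal B_\kappa$, within $\varepsilon_1/2$ of $B_0$, for which no $\mathcal M_c(B)$ is compatible. Fix such a $B$. By (2), all records $\mathcal D(C_k)$ with $k\in\mathcal I(B_0)$ are admissible for it.

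*Step 4: one network defeats all messages.* Fix $c$. If $\mathcal M_c(B)$ contains a singular matrix, take a long ring in which all followers have the corresponding record. Some follower has the uniform view and receives a singular gain, so consensus fails for a suitable initial state.

Otherwise, consider all rings with period at least $2r+3$ and records $\mathcal D(C_k)$, $k\in\mathcal I(B_0)$. Only finitely many $r$-views occur in them. Let $\mathcal J$ be the set of invertible loop matrices that these views produce under message $c$. Apply Lemma 1 to $\mathcal M_c(B)$ and $\mathcal J$, and give the followers in each run a record that produces the letter of that run.

Apart from the first $r+1$ and last $r+1$ followers of each run, every follower has a uniform view and so uses the intended matrix. The views of the remaining followers do not depend on $\nu$. If one of them receives a singular gain, consensus fails. If not, the ring is unstable for some $\nu$, and Lemma 2(a) applies.

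Now attach the $m$ rings, one for each $c$, to the same leader. This changes no view. Whichever message is sent, the ring built for that message fails.

If $f$ does not use the weight values, multiplying all weights by a small $h$ changes no gain. Lemma 2(b) then gives failure under every schedule. This proves (i).

*Step 5: contractive designs.* Define open sets $O_c'$ by (a), (b), and the condition that $\|I+BK_{c,k}\|<1$ for all $k\in\mathcal I(B)$.

We claim that these sets cover $SO(n)$ if the design is valid and contractive. Suppose $B_0$ lies in none of them. For each $c$, either (a) or (b) fails, or some $k\in\mathcal I(B_0)$ has $\|I+B_0K_{c,k}\|\ge1$. In the first two cases, Steps 3–4 supply a failing ring. In the last case, $\|I+BK_{c,k}\|>\gamma$ for all $B$ near $B_0$, and we take a long ring with the record $\mathcal D(C_k)$. On the union of these rings, every message violates validity or contractivity. This proves the claim.

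Let $\psi_c$ be a partition of unity subordinate to the cover, and put $g=\sum_c\psi_cg_c$. If $\|I-M\|<1$, then $M$ has a positive definite symmetric part, and so does $M^{-1}$. Hence $g(B)B^{-1}$ has a positive definite symmetric part. As in Step 2, $g$ is homotopic to the inclusion $SO(n)\to GL_n^+$.

By (b), the image of $g$ lies in a finite union of subspaces of dimension at most $2m$. After normalization, the identity map of $SO(n)$ therefore factors, up to homotopy, through an open subset of a polyhedron of dimension at most $2m-1$. Since $H^d(SO(n))\ne0$, (T3) gives $2m-1\ge d$. This is $m\ge\overline m(n)$. ∎

**Remark 1 (Meaning of the bound).** For $n=3$, no fixed number of rounds of unlimited communication between anonymous neighbors can replace one broadcast bit. Better data do not help as long as the noise bound is positive. The statement is a worst-case one: the open set of bad matrices $B$ may be small, and we do not bound the size of the failing rings.

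### C. Design with a short broadcast

We now build a rule under which at most two gains occur in the network, and these differ by a matrix of rank one. The first lemma is a converse form of the classical rank-one interlacing property [14].

**Lemma 4 (Interlacing gives compatibility).** Let $M$ and $M'=M+uv^\top$ be real, with eigenvalues $\lambda_k$ and $\lambda_k'$ satisfying
$$\lambda_1'>\lambda_1>\lambda_2'>\dots>\lambda_n'>\lambda_n>0 .$$
Then $\{M,M'\}$ is compatible.

*Proof.* Choose a real basis in which $M$ is diagonal. Then
$$\frac{\det(xI-M')}{\det(xI-M)}=1-\sum_k\frac{u_kv_k}{x-\lambda_k}.$$
Comparing residues gives
$$u_kv_k=(\lambda_k'-\lambda_k)\prod_{l\ne k}\frac{\lambda_k-\lambda_l'}{\lambda_k-\lambda_l}>0 .$$
The similarity with $\operatorname{diag}(\sqrt{u_k/v_k})$ keeps $M$ diagonal and makes $uv^\top$ symmetric. ∎

Let $\mu_k(Y)$ be the $k$th leading principal minor of $Y$, with $\mu_0=1$. The *pivots* of $Y$ are $p_k=\mu_k/\mu_{k-1}$. Put $D_\eta=\operatorname{diag}(1,\eta,\dots,\eta^{n-1})$. The next lemma is a uniform version of the scaling argument of Fisher and Fuller [15].

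**Lemma 5 (Graded scaling).** Let $Y$ range over a compact set of real matrices with positive leading principal minors. As $\eta\downarrow0$, the eigenvalues of $YD_\eta$ are real and equal to $\eta^{k-1}(p_k(Y)+o(1))$, $k=1,\dots,n$, uniformly in $Y$.

*Proof.* The principal minors of order $l$ of $YD_\eta$ sum to $\eta^{l(l-1)/2}(\mu_l(Y)+O(\eta))$. In $\det(\eta^{k-1}xI-YD_\eta)$, the corresponding term has order $\eta^{l(l-1)/2+(k-1)(n-l)}$. This exponent is smallest exactly at $l=k-1$ and $l=k$.

After division by that power of $\eta$, the polynomial converges to $(-1)^{k-1}x^{n-k}(\mu_{k-1}x-\mu_k)$, uniformly in $Y$ and for bounded $x$. The limit changes sign at $x=p_k$, which gives a real root nearby. For small $\eta$, the $n$ eigenvalues found in this way are distinct. ∎

**Theorem 3 (Upper bound).** For every $n\ge2$ and $\kappa>1$, there is an $\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$ and $\bar s\ge1$, a valid $(\overline m(n),0)$-design exists. The message is computed from the record of any one follower. Each gain depends only on the message and the follower's own record.

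Moreover, there is a $\kappa_0(n)>1$ such that for $\kappa\le\kappa_0(n)$ the design can be chosen contractive.

*Proof.* *Step 1: chains of rank-one moves.* Let $J=n^2$. Let $R_1,\dots,R_J$ be the matrices $(\mathbf 1+\mathrm e_a)(\mathbf 1+\mathrm e_b)^\top$, where the $\mathrm e_a$ are the coordinate vectors. They have rank one, form a basis of $\mathbb R^{n\times n}$, and have diagonal entries at least one.

For $Q_a,Q_b\in O(n)$, write $Q_aQ_b^\top-I=\sum_l\tau_lR_l$ and define the chain
$$G^j=Q_a^\top\Big(I+\sum_{l\le j}\tau_lR_l\Big),\qquad j=0,\dots,J. \tag{5}$$
It starts at $G^0=Q_a^\top$ and ends at $G^J=Q_b^\top$.

For $Q\in O(n)$, put $X^j=QG^j$, so that $X^j-X^{j-1}=\tau_jQQ_a^\top R_j$. As $\|Q-Q_a\|$ and $\|Q_a-Q_b\|$ tend to zero, $X^j\to I$ and $QQ_a^\top R_j\to R_j$ uniformly. The derivative of $p_k$ at $I$ in a direction $R$ is $R_{kk}$. By the mean value theorem, there is a $\chi>0$ such that $\|Q-Q_a\|\le3\chi$ and $\|Q_a-Q_b\|\le4\chi$ imply
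$$\|X^j\|\le2,\qquad p_k(X^j)\ge\frac12,\qquad \frac{p_k(X^j)-p_k(X^{j-1})}{\tau_j}\ge\frac12\ \text{ if }\tau_j\ne0, \tag{6}$$
for all $j$ and $k$.

*Step 2: a colored cover.* Cover $O(n)$ by finitely many compact sets of diameter at most $\chi$, arranged in $d+1$ families of pairwise disjoint sets. This is the standard construction of [16]. One takes a fine triangulation, groups the open stars of the vertices of its barycentric subdivision by the dimension of the original simplex, and shrinks them to a compact cover.

Add an empty family if $d$ is even, and group the families into $\overline m(n)$ pairs $(\mathcal A_c,\mathcal A_c')$. Choose a point $Q_Z$ in each set $Z$. Choose $0<\xi\le\chi$ so that distinct sets of the same family are more than $3\xi$ apart, and put $\xi_0=\xi/(J+1)$.

Factor $B=\Lambda Q$, with $\Lambda$ lower triangular with positive diagonal and $Q\in O(n)$. This factorization is continuous, and $\mathcal B_\kappa$ is compact. So there is an $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, each $\hat B_i$ is invertible and its orthogonal factor $\hat Q_i$ satisfies $\|\hat Q_i-Q\|<\xi_0/2$.

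*Step 3: the rule.* Say that follower $i$ *sees* $Z$ if $\operatorname{dist}(\hat Q_i,Z)<\xi$. A follower sees at most one set of each family. The constant $\eta$ below is fixed in Step 5.

> **Algorithm 1 (Gain design from local data).**
>
> 1. One follower, say follower 1, broadcasts an index $c$ such that $\hat Q_1$ lies in a set of $\mathcal A_c$ or $\mathcal A_c'$.
> 2. If follower $i$ sees only one set $Z$ of these two families, it puts $G_i=Q_Z^\top$.
> 3. If it sees both $Z\in\mathcal A_c$ and $Z'\in\mathcal A_c'$, it forms the chain (5) with $Q_a=Q_Z$ and $Q_b=Q_{Z'}$. It puts $G_i=G^j$ for $j=\lfloor\operatorname{dist}(\hat Q_i,Z)/\xi_0\rfloor$.
> 4. It uses $K_i=-(2\kappa\bar s)^{-1}G_iD_\eta$.

*Step 4: at most two adjacent matrices occur.* The $\hat Q_i$ are pairwise less than $\xi_0$ apart. So every follower sees the set containing $\hat Q_1$, and the rule is well defined.

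If $\hat Q_1\in Z\in\mathcal A_c$, then $\operatorname{dist}(\hat Q_i,Z)<\xi_0$ for all $i$, and all followers use $Q_Z^\top$.

Now let $\hat Q_1\in Z'\in\mathcal A_c'$. If no follower sees a set of $\mathcal A_c$, all use $Q_{Z'}^\top$. Otherwise exactly one $Z\in\mathcal A_c$ is seen in the network, since two such sets would be within $2\xi+\xi_0\le3\xi$ of each other. Follower $i$ then uses $G^{j_i}$, where
$$j_i=\min\{J,\lfloor\operatorname{dist}(\hat Q_i,Z)/\xi_0\rfloor\}.$$
These indices differ by at most one. Some follower sees both sets, so $\|Q_Z-Q_{Z'}\|\le4\chi$ and $\|Q-Q_Z\|\le3\chi$. Thus (6) applies. It also applies in the cases with a single matrix, on taking $Q_b=Q_a$.

*Step 5: compatibility.* The loop matrices are $(2\kappa\bar s)^{-1}Y^jD_\eta$, where $Y^j=\Lambda X^j$. For $\eta\le1$, their norm is at most $1/\bar s$.

Since $\Lambda$ is lower triangular, $p_k(Y^j)=\Lambda_{kk}p_k(X^j)$. Also $\Lambda_{kk}\ge1/\kappa$. So all $Y^j$ lie in the compact set of matrices with norm at most $2\kappa$ and all pivots at least $1/(2\kappa)$.

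There are finitely many chains, so all nonzero $|\tau_j|$ are at least some $\tau_{\min}>0$. By (6), a nontrivial move changes all pivots in the same direction, each by at least $\tau_{\min}/(2\kappa)$.

By Lemma 5, we can now fix one small $\eta$, depending only on $n$ and $\kappa$, with two properties. Each $Y^jD_\eta$ has distinct positive eigenvalues. For each nontrivial move, the spectra of $Y^{j-1}D_\eta$ and $Y^jD_\eta$ strictly interlace.

A single matrix with distinct positive eigenvalues is compatible. Two adjacent matrices differ by rank one, so they are compatible by Lemma 4. Theorem 1(i) shows that the design is valid.

*Step 6: the contractive version.* Take $\eta=1/2$. For $Y$ near $I$, the eigenvalues of $YD_\eta$ are real, simple, and smooth in $Y$. The derivative of the $k$th one at $I$ in a direction $R$ is $\eta^{k-1}R_{kk}$.

If $\kappa-1$ and $\chi$ are small enough, depending only on $n$, then $Y^j$ is close to $I$ and $\Lambda QQ_a^\top R_j$ is close to $R_j$. Each nontrivial move then shifts all eigenvalues strictly in the same direction, while they stay close to the distinct numbers $\eta^{k-1}$. This gives strict interlacing, and validity follows as in Step 5.

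We may also assume $\|Y^j-I\|\le2^{-n}$. With $a=(2\kappa\bar s)^{-1}$, we obtain
$$\|I+BK_i\|\le\|I-aD_\eta\|+a2^{-n}=1-a2^{-n}<1 .$$
∎

**Corollary 1 (Size of the broadcast).** Let $n\ge2$, $\kappa>1$, $r\ge0$, and $\bar s\ge1$, and let $\varepsilon>0$ be sufficiently small, depending on $n$ and $\kappa$.

(i) The least $m$ of a valid $(m,r)$-design lies between $\underline m(n)$ and $\overline m(n)$. The least number of bits $\lceil\log_2m\rceil$ therefore lies between $\log_2(n-1)$ and $2\log_2n$. Its values for $n\le8$ are given in Table I.

(ii) If $\kappa\le\kappa_0(n)$, the least $m$ of a valid contractive design is exactly $\lfloor n(n-1)/4\rfloor+1$.

*Proof.* Combine Theorems 2 and 3, using $\underline m(n)\ge n-1$ and $\overline m(n)\le n^2/2$. ∎

**Table I. Broadcast needed by a valid design at small noise**

| State dimension $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
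| Lower bound $\underline m(n)$ | 1 | 2 | 3 | 5 | 6 | 8 | 9 |
| Upper bound $\overline m(n)$ | 1 | 2 | 4 | 6 | 8 | 11 | 15 |
| Least number of bits | 0 | 1 | 2 | 3 | 3 | 3 or 4 | 4 |

**Remark 2 (Comparison with prior art).** For the agents considered here, Algorithm 1 replaces the Laplacian and the shared real matrix of [1], and the gain iteration of [2], by one short message. Its length does not depend on $N$, $\kappa$, $\bar s$, or the graph. The construction is meant to establish this length. The admissible noise $\varepsilon_0$ and the scale $\eta$ may be very small, and we claim no convergence rate.

## IV. A Planar Example

Let $n=2$ and $B=\mathsf R(\psi)$, the rotation by an unknown angle $\psi$. Suppose follower $i$ has an estimate $\hat\psi_i$ with error at most $5^\circ$. Put
$$\Sigma_0=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad\Sigma_1=\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$
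The matrix $\mathsf R(\alpha)(I+0.8\Sigma_k)$ has trace $2\cos\alpha$ and determinant $0.36$. Its eigenvalues are therefore distinct and positive when $|\alpha|\le20^\circ$.

### A. Certainty equivalence fails

Take
$$K_i=-(2\bar s)^{-1}\mathsf R(-\hat\psi_i)(I+0.8\Sigma_0).$$
By Theorem 1(i), any one of these gains gives consensus on every admissible graph if all followers share it.

Now take two different estimates, however close. The real span of their loop matrices contains $\mathsf R(90^\circ)(I+0.8\Sigma_0)$, whose eigenvalues are $\pm0.6\jmath$. So (C1) fails. By Theorem 1(ii), some network mixing these two gains fails under every admissible schedule. Rounding the estimates to a grid does not remove the problem, because two grid values occur when $\psi$ is near a cell boundary.

### B. An alternating rule needs no broadcast

Let $k_i$ be the integer nearest to $\hat\psi_i/30^\circ$, and take
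$$K_i=-(2\bar s)^{-1}\mathsf R(-30^\circ k_i)\,(I+0.8\,\Sigma_{k_i\bmod2}).$$
At most two consecutive values of $k_i$ (mod 12) occur. If there are two, the loop matrices are $(2\bar s)^{-1}$ times
$$\mathsf R(\alpha)(I+0.8\Sigma_0)\quad\text{and}\quad\mathsf R(\alpha')(I+0.8\Sigma_1),$$
where $|\alpha|,|\alpha'|\le20^\circ$ and $|\alpha-\alpha'|=30^\circ$. The traceless parts $X,Y$ of the two displayed matrices satisfy
$$\tfrac12\operatorname{tr}X^2=0.64-\sin^2\alpha>0.52,\qquad\tfrac12\operatorname{tr}Y^2=0.64-\sin^2\alpha'>0.52,$$
$$\big|\tfrac12\operatorname{tr}XY\big|=|0.64\sin(\alpha-\alpha')-\sin\alpha\sin\alpha'|<0.44 .$$

In a real basis where $X=\operatorname{diag}(x,-x)$, we have
$$4x^2Y_{12}Y_{21}=\operatorname{tr}X^2\operatorname{tr}Y^2-(\operatorname{tr}XY)^2>0 .$$
A diagonal scaling therefore makes both matrices symmetric, and the pair is compatible. The loop matrices have norm at most $0.9/\bar s$. By Theorem 1(i), this rule gives consensus for every $\psi$ and all admissible graphs and schedules, with nothing shared. Theorem 2 shows that no such rule exists on $\mathcal B_\kappa$ for $n\ge3$.

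## V. Conclusions

We have bounded from both sides the global information needed for static data-driven self-triggered consensus of anonymous integrator agents on all normalized leader-rooted digraphs. At small noise, none is needed in the plane, exactly one bit is needed in three dimensions, and $\Theta(\log n)$ bits are needed in dimension $n$. For nearly orthogonal input matrices, contractive designs need exactly $\lfloor n(n-1)/4\rfloor+1$ message values.

Without contractivity, the exact number of values remains open for $n\ge4$. The size of the smallest failing network as a function of the noise is also open. Followers with identifiers, and controllers that adapt their gains online, are not covered by the lower bound.
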